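# Small Fully Absorbing Sets Are Unavoidable in Large-Distance CSS LDPC Codes of Column Weight Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absorbing sets account for many failures of syndrome-based iterative decoders, so one would like quantum low density parity check (QLDPC) codes without small ones. We show that low column weight rules this out. For every $w$ there is a constant $K$ with the following property. If a CSS code has a logical qubit, generators of weight at most $w$, distance greater than $K$, and at most four $\sf Z$-checks on each qubit, then some $\sf X$-error of weight at most $K$ has a nonzero syndrome that no single flip makes lighter. With exactly three $\sf Z$-checks on each qubit, this error is a fully absorbing set, and the Gallager-B decoder fails on it. No symmetry, girth condition or product structure is assumed. Classical codes have no such limitation. The theorem becomes false if four is replaced by five.

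## I. Introduction

Sparse parity checks make quantum codes easy to measure and suggest decoding them by simple local rules. A large distance is only useful, however, if the decoder can exploit it. For classical codes, column weight three suffices. On a Tanner graph of girth $g\ge10$, Gallager's hard-decision decoder corrects $g/2-1$ errors [1], and the girth can grow while the degrees stay fixed.

Quantum codes have additional obstacles. Raveendran and Vasić [2] traced decoder failures to symmetric stabilizers. Morris, Pllaha and Kelley [3] showed that symmetry is inessential and that absorbing sets describe a wider class of failures. They proposed designing codes that mitigate these structures. Later work analyzes trapping and absorbing sets in hypergraph-product, lifted-product and quasi-dyadic codes [4]–[7]. It is also commonly observed that bit flipping fails on constant-weight errors such as half of a stabilizer [8]. These arguments concern a given construction or assume that a harmful subgraph is present, so they leave open that a better code avoids the problem.

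We ask whether commutation and large distance alone force a small absorbing set, and for which column weights. To our knowledge this has not been considered. Call an error *stalled* if its syndrome is nonzero and no single flip lowers the syndrome weight. For odd column weights, these are the fully absorbing sets with an odd degree check node.

Our main result, Theorem 3, is that every CSS code with a logical qubit, bounded generator weight, column weight at most four and sufficiently large distance has a stalled error of bounded weight. At column weight three, therefore, no family with bounded generator weight lets Gallager-B correct all errors up to a growing weight. The general bound is very large. For column weight three it improves to $4\log_2w$ whenever some $\sf X$-generator of weight at most $w$ is not a sum of zero-syndrome errors of weight at most six (Theorem 1). With column weight at most five, stalled $\sf X$-errors of bounded weight can be avoided, even at constant rate (Theorem 4).

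The proof shows that a bounded-degree Tanner graph with column weights three or four and no stalled errors resembles a tree on large scales. This is an analogue of the Muller–Schupp theorem on groups with triangulable Cayley graphs [9]. We then show that a code of large distance cannot have this shape in every large ball. Related obstructions are known for codes of small treewidth [10] and for Hamiltonians whose interactions map onto a graph of large girth [11]. Here the tree structure is given only locally, with no compatibility between balls.

Section II fixes notation. Section III introduces stalled sets and proves the logarithmic bound. Section IV studies graphs without stalled sets. Section V applies the results to quantum codes and treats column weight five, and Section VI lists open questions.

## II. Preliminaries

### A. CSS codes and Tanner graphs

A CSS code is given by binary matrices with $H_{\sf X}H_{\sf Z}^T=0$. We decode $\sf X$-errors on the Tanner graph $\mathcal G=(V,W;E)$ of $H_{\sf Z}$, with variable nodes $V$ and check nodes $W$. *Column weight* refers to $H_{\sf Z}$ unless stated otherwise.

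We identify sets with binary vectors, so $+$ is symmetric difference. For $A\subseteq V$, the set of odd degree checks is
$$\sigma(A)=\sum_{v\in A}\mathcal N(v).$$
A *syndrome* is a set of this form. We call $A$ a *codeword* if $\sigma(A)=\emptyset$, and a *stabilizer* if it is a sum of rows of $H_{\sf X}$. The code has a logical qubit exactly when some codeword is not a stabilizer. Its distance $d$ is the least weight of a vector in the kernel of one matrix and outside the rowspace of the other.

We need a quantitative form of the cleaning lemma of Bravyi and Terhal [12].

**Lemma 1.** *Suppose the rows of $H_{\sf X}$ have weight at most $w$. For every codeword $L$ and every $B\subseteq V$ with $|B|<d$, there is a stabilizer $S$ with $S\cap B=L\cap B$ and $|S|\le w|B|$.*

*Proof.* The restriction of $L$ to $B$ lies in the span of the restricted rows of $H_{\sf X}$. Otherwise, some vector supported in $B$ is orthogonal to all those rows but not to $L$. That vector is outside the rowspace of $H_{\sf Z}$, contradicting $|B|<d$. At most $|B|$ rows are needed to express any vector in the span. ∎

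Distances in $\mathcal G$ are written $\operatorname{dist}$, and $[x,y]$ denotes a geodesic, that is, a shortest path. If all degrees are at most $\Delta$, a ball of radius $r$ has at most $\Delta^{r+1}$ nodes. We always take $\Delta\ge4$. Homology and cohomology have coefficients in $\mathbb F_2$.

### B. Syndrome-based decoders

We use the Gallager-B decoder of [3]. Variable nodes initially send $0$. A check sends the sum of its syndrome bit and its extrinsic inputs. A variable sends the majority of its extrinsic inputs and estimates its value by the majority of all its inputs. Ties give $0$.

A variable $v$ is a *flip* for a syndrome $\sigma$ if more than half of its neighbors lie in $\sigma$. Equivalently, $|\sigma+\mathcal N(v)|<|\sigma|$. *Serial bit flipping* repeatedly replaces $\sigma$ by $\sigma+\mathcal N(v)$ for some flip $v$, until no flip remains.

## III. Decoder Failure and Stalled Sets

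**Definition 1** ([13]). A set $A$ of $a$ variables with $|\sigma(A)|=b$ is an *$(a,b)$-absorbing set* if each $v\in A$ has fewer than half of its neighbors in $\sigma(A)$. It is *fully absorbing* if this holds for every $v\in V$.

For quantum codes, the second notion is the one that guarantees failure on the whole graph.

**Example 1.** Take column weight three and girth at least six. If $S$ is a stabilizer and $v\in S$, then $S\setminus\{v\}$ is an absorbing set with syndrome $\mathcal N(v)$. It is equivalent to a single-qubit error, and bit flipping corrects it in one step. □

**Definition 2.** A set $A\subseteq V$ is *stalled* if $\sigma(A)$ is nonempty and has no flip. A Tanner graph is *stall-free* if it has no stalled set.

**Proposition 1.** *Suppose all variable degrees are odd. Then the stalled sets are exactly the fully absorbing sets with $b\ge1$, and Gallager-B, run on all of $\mathcal G$, fails on each of them.*

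*Proof.* The first claim is immediate. Suppose the error is stalled and all variables send $0$. A variable of degree $2r+1$ then receives at most $r$ ones, so it again sends $0$ on every edge and estimates $0$. The estimated syndrome remains empty forever. ∎

Half of a stabilizer need not be stalled.

**Example 2.** Arrange nine checks in a $3\times3$ grid, with one variable for each row and each column. The six variables form a codeword. This is the subgraph of a generator in a hypergraph product of $(3,3)$-regular codes. Choose $i$ rows and $j$ columns. If $0<i<3$, a chosen row has $3-j$ odd checks and an unchosen row has $j$, so one of them is a flip. The case $0<j<3$ is symmetric. In the remaining cases the syndrome is empty or the whole grid. Thus this graph is stall-free. □

Suppose now that all variable degrees are three or four, and define the *cost* $\kappa(A)=\sum_{v\in A}(\deg v-2)$. Given a nonempty codeword $S$, pair off at each check the edges coming from $S$. This gives a loopless multigraph on $S$ of minimum degree at least three. Let $A$ be the node set of a shortest cycle, where parallel edges count as a cycle. The Moore bound gives $|A|\le2\log_2|S|$.

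**Lemma 2.** *With $S$ and $A$ as above, one of the following holds.*

*(a) There is a stalled set with fewer than $2\kappa(A)$ variables and at most $\kappa(A)$ odd checks.*

*(b) $S=S_1+S_2$ for codewords with $\kappa(S_1)<2\kappa(A)$ and $\kappa(S_2)<\kappa(S)$.*

*Proof.* The edges along the cycle cancel in pairs, so $|\sigma(A)|\le\kappa(A)$. Run bit flipping on $\sigma(A)$, and let $B$ be the sum of the flipped variables. If it halts at a nonempty syndrome, it has made fewer than $\kappa(A)$ flips, and $A+B$ satisfies (a).

Otherwise $\sigma(B)=\sigma(A)$. A flip $v$ lowers the syndrome weight by at least $\deg v-2$, and the last flip, if there is one, lowers it by $\deg v$. Hence $\kappa(B)<\kappa(A)$. Take $S_1=A+B$ and $S_2=(S\setminus A)+B$. ∎

**Theorem 1.** *Suppose the column weight is exactly three, and some codeword of weight at most $w$ is not a sum of codewords of weight at most six. Then there is an $(a,b)$ fully absorbing set with $a<4\log_2w$ and $1\le b\le2\log_2w$.*

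*Proof.* Let $S$ be a lightest such codeword. Its multigraph is cubic, so $|S|$ is even and at least eight. We have $2|A|\le|S|$: this is clear if $|A|\le4$, and follows from the Moore bound otherwise. Cost equals weight here, so (b) would write $S$ as a sum of two lighter codewords. This contradicts the choice of $S$, so (a) holds. ∎

**Corollary 1.** *In a stall-free graph with variable degrees three or four, every codeword is a sum of codewords of weight less than $64$.*

*Proof.* If $|S|\ge64$, then $2\kappa(A)\le8\log_2|S|\le\kappa(S)$. Apply (b) and induct on cost. ∎

Theorem 1 does not reach codes with weight-six generators. Example 2 shows that for such codes it is not enough to inspect one generator.

## IV. Tanner Graphs Without Stalled Sets

Throughout this section, $\mathcal G$ is finite and stall-free, its variable degrees are three or four, and all its degrees are at most $\Delta$. The essential consequence of the column weight is that **a flip has at most one neighbor outside the syndrome**.

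### A. Closed sets of checks

**Definition 3.** A set $Z\subseteq W$ is *closed* if no variable has exactly one neighbor outside $Z$. We write $V_Z$ for the variables with all neighbors in $Z$, and $\mathcal G[Z]$ for the subgraph induced on $V_Z\cup Z$.

Intersections of closed sets are closed. The smallest closed set $\operatorname{cl}(X)$ containing $X$ is obtained by repeatedly adding a check that is the only missing neighbor of some variable.

**Lemma 3.** *Let $Z$ be closed and let $\sigma$ be a syndrome.*

*(a) If $\sigma\subseteq Z$, then $\sigma=\sigma(B)$ for some $B\subseteq V_Z$. Moreover, $\mathcal G[Z]$ is stall-free.*

*(b) $|\sigma\setminus Z|\ne1$.*

*(c) If $|\sigma\setminus Z|=2$, each check of $\sigma\setminus Z$ is at distance two from $Z$.*

*Proof.* Bit flipping takes $\sigma$ to $\emptyset$. If $\sigma\subseteq Z$, a flip has at most one neighbor outside $Z$, hence none. This proves (a).

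If $|\sigma\setminus Z|=1$, a flip has zero or two neighbors outside $Z$. In the latter case exactly one of the two lies in $\sigma$. So $|\sigma\setminus Z|$ remains one forever, which is impossible.

For (c), fix $c\in\sigma\setminus Z$. By the same reasoning, flips not adjacent to $c$ keep $|\sigma\setminus Z|$ equal to two. The first flip adjacent to $c$ has at most three neighbors outside $Z$. If it had three, the next syndrome would violate (b). It therefore has a neighbor in $Z$. ∎

Taking $Z=\emptyset$ shows that no syndrome has size one or two. Let $[c]$ be the image of a check $c$ in $Q=\mathbb F_2^W/\{\text{syndromes}\}$. The construction of $\operatorname{cl}(X)$ and part (b) give
$$\operatorname{cl}(X)=\{c:[c]\in\operatorname{span}[X]\}.\tag{1}$$

**Remark 1.** For column weight three, the vectors $[c]$ form a chordal binary matroid [14], and the closed sets are its flats. Douthitt and Oxley conjecture an exact decomposition of such matroids [15, Conjecture 2.5]. We neither use nor prove that conjecture.

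**Definition 4.** A cycle is *short* if its length is at most $128$. A set $z$ of edges is a *local cut* on a subgraph if it contains an even number of edges of every short cycle of that subgraph.

The next lemma is our main tool. The middle of its proof adapts the argument of Brylawski and Lucas [16] for unique representability of binary matroids.

**Lemma 4.** *Let $F$ and $Z$ be closed, and let $z$ be a local cut on $\mathcal G[F]-Z$. Every closed walk in $\mathcal G[F]$ at distance greater than three from $Z$ crosses $z$ an even number of times.*

*Proof.* By Lemma 3(a), we may replace $\mathcal G$ by $\mathcal G[F]$ and $Z$ by $Z\cap F$. Put $U=W\setminus Z$, and let $\bar c$ be the image of $c$ in $\bar Q=Q/\operatorname{span}[Z]$. Regard $z$ as an indicator function and define
$$\zeta(A)=\sum_{v\in A}\ \sum_{c\in\mathcal N(v)\cap U}z(vc)\,\bar c .$$

We claim that $\zeta(A)=0$ whenever $\sigma(A)\subseteq Z$. By Lemma 3(a) and Corollary 1, it suffices to treat codewords of weight less than $64$. For a linear functional $y$ on $\bar Q$, consider the edges $vc$ with $v\in A$ and $y(\bar c)=1$. They have even degree at checks because $A$ is a codeword, and at variables because $\sum_{c\in\mathcal N(v)}\bar c=0$. They therefore split into short cycles avoiding $Z$, and $y(\zeta(A))=0$. This proves the claim.

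Consequently there is a linear map $\theta:\mathbb F_2^U\to\bar Q$ with
$$\theta(\sigma(A)\setminus Z)=\zeta(A)\quad\text{for all }A.\tag{2}$$
Suppose $X\subseteq U$ and $\sum_{c\in X}\bar c=0$. By Lemma 3(a), $X=\sigma(A)\setminus Z$ for some $A\subseteq V_{\operatorname{cl}(X\cup Z)}$. Then (1) and (2) give
$$\theta(X)\in\operatorname{span}\{\bar c:c\in X\}.\tag{3}$$

Choose $B\subseteq U$ whose images form a basis of $\bar Q$. Adding to $\theta(c)$ a linear function of $\bar c$ preserves (2), so we may assume that $\theta(b)=0$ for all $b\in B$. For $c\in U\setminus B$, write $\bar c=\sum_{b\in B_c}\bar b$ with $B_c\subseteq B$. By (3),
$$\theta(c)=\sum_{b\in B_c}t(c,b)\,\bar b$$
for some bits $t(c,b)$. These bits label the edges of the bipartite graph joining each $c$ to $B_c$.

Let $c_1b_1\cdots c_mb_m$ be a chordless cycle of this graph. Let $y$ be the functional equal to $1$ on $\bar b_1,\dots,\bar b_m$ and $0$ on the rest of the basis. The set
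$$X=\{c_1,\dots,c_m\}+B_{c_1}+\dots+B_{c_m}$$
has images summing to zero and contains no $b_j$. Also $y(\bar c_i)=0$, since $c_i$ is adjacent to exactly two of the $b_j$. Thus (3) gives $y(\theta(X))=0$, which says that the labels on the cycle sum to zero.

Chordless cycles span the cycle space, so $t(c,b)=f(c)+f(b)$ for some $f:U\to\mathbb F_2$. Hence $\theta(c)=f(c)\bar c+\Lambda\bar c$ for all $c\in U$, where $\Lambda$ is the linear map with $\Lambda\bar b=f(b)\bar b$. Now (2), with $A=\{v\}$, reads
$$\sum_{c\in\mathcal N(v)\cap U}\bigl(z(vc)+f(c)\bigr)\bar c=0.$$

Let $v$ be at distance greater than three from $Z$. If a nonempty proper subset of $\mathcal N(v)$ had images summing to zero, so would its complement. One of the two has size one or two, which Lemma 3(b) and (c) exclude. So $z(vc)+f(c)$ has the same value $f(v)$ for all $c\in\mathcal N(v)$. Thus $z(vc)=f(v)+f(c)$ along the closed walk, and the sum is zero. ∎

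A check can lie far from $X$ and in its closure only if $X$ grows exponentially somewhere.

**Lemma 5.** *Let $X\subseteq Y\subseteq W$ and $x\in\operatorname{cl}(X)\setminus Y$. There are an integer $q\ge\operatorname{dist}(x,Y)/2$, a check $u$, and $2^q$ distinct checks of $Y$, each reached from $u$ by a walk of length at most $4q$ that meets $Y$ only at its end. In particular, for nonempty $X$, the set $\operatorname{cl}(X)$ lies within $2\log_2|X|$ of $X$.*

*Proof.* Call a minimal nonempty syndrome a *circuit*. We first show that if $x$ belongs to a circuit $C$, then there are a variable with neighbors $x,c_1,\dots,c_r$ and a partition of $C\setminus\{x\}$ into nonempty blocks $J_1,\dots,J_r$ such that $[c_i]=\sum_{c\in J_i}[c]$.

Induct on $|C|$, and take a flip $v$ for $C$. If $\mathcal N(v)\subseteq C$, then $\mathcal N(v)=C$, and singleton blocks work. Otherwise let $c'$ be its neighbor outside $C$. If $x\in\mathcal N(v)$, use $v$, giving $c'$ the block $C\setminus\mathcal N(v)$ and the other neighbors singleton blocks. If $x\notin\mathcal N(v)$, then $C+\mathcal N(v)$ is a smaller circuit. Indeed, if it split into two nonempty syndromes, the one avoiding $c'$ would be a proper subset of $C$. Apply induction and replace $c'$ in its block by $\mathcal N(v)\cap C$.

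Now use (1) to choose a minimal $J\subseteq X$ whose images sum to $[x]$. These images are independent, and $J\cup\{x\}$ is a circuit. Apply the preceding statement repeatedly until all blocks are singletons. This gives a tree of checks rooted at $x$, with leaves in $J$. Every internal node has at least two children, each at distance two from it. The nodes are distinct checks because their images are sums of distinct subsets of $J$.

Delete all descendants of nodes in $Y$, so that the leaves are exactly the remaining nodes in $Y$. For each node, consider the least number of generations down to a leaf. Let $q$ be the maximum of this number, attained at $u$. Then $2q\ge\operatorname{dist}(x,Y)$. The node $u$ has at least $2^q$ descendants $q$ generations down, and each has a leaf at most $q$ generations further down. ∎

### B. Large-scale shape

Assume for the rest of the section that $\mathcal G$ is connected. For a set $Y$ of nodes, let $Y^*$ be the closure of the checks within distance one of $Y$. Then $\mathcal G[Y^*]$ contains $Y$. The integers $C_1,C_2,C_3$ below depend only on $\Delta$.

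**Lemma 6.** *Put $\delta=125$. In any geodesic triangle, each node of one side is within $\delta$ of the other two sides.*

*Proof.* Let $\Gamma$ be the triangle. A geodesic has at most $8q+3$ nodes in a ball of radius $4q+1$. So a ball of radius $4q$ contains at most $12(8q+3)$ checks within one of $\Gamma$. In Lemma 5 this forces $q\le9$. Hence $\mathcal G[\Gamma^*]$ lies within $20$ of $\Gamma$.

Suppose $p\in[a,b]$ is farther than $\delta$ from the other sides, and put $t=\operatorname{dist}(a,p)$. Consider the cut formed by the edges from distance $t$ to distance $t+1$ from $a$. Let $z$ consist of those edges whose first end is within $20$ of $[a,b]$. Such an end is within $40$ of $p$.

A short cycle of $\mathcal G[\Gamma^*]$ that meets $z$ lies within $104$ of $p$. It is then farther than $20$ from the other sides, so it lies within $20$ of $[a,b]$. On this cycle $z$ agrees with the whole cut. Thus $z$ is a local cut on $\mathcal G[\Gamma^*]$. But $\Gamma$ crosses it exactly once, contradicting Lemma 4. ∎

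**Lemma 7.** *If $\mathcal S$ is a union of geodesics starting at one node, then $\mathcal G[\mathcal S^*]$ lies within $C_1$ of $\mathcal S$.*

*Proof.* Put $\lambda=10\delta+1$ and $s=\lceil8\lambda\log_2\Delta\rceil$. For each node $x$, choose a nearest node $x'\in\mathcal S$. We use a standard contraction estimate: if $x,y$ are at distance at least $s-1$ from $\mathcal S$ and $\operatorname{dist}(x,y)\le s$, then $\operatorname{dist}(x',y')\le\lambda$.

To verify it, let $m$ be a middle node of $[x',y']$. By Lemma 6, $m$ is within $\delta$ of $\mathcal S$, and within $2\delta$ of a node $p$ on $[x',x]\cup[x,y]\cup[y,y']$. Since $\operatorname{dist}(p,\mathcal S)\le3\delta<s/2-1$, the node $p$ is not on $[x,y]$. It is therefore within $3\delta$ of $x'$ or $y'$, and the estimate follows.

Apply Lemma 5, with $X$ the checks within one of $\mathcal S$ and $Y$ the checks within $s$ of $\mathcal S$. Each walk stays at distance at least $s-1$ from $\mathcal S$ and splits into at most $4q/s+1$ pieces of length at most $s$. Its end is therefore within $s+\lambda(4q/s+1)$ of $u'$. Hence
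$$2^q\le\Delta^{s+\lambda+1+4\lambda q/s}\le\Delta^{s+\lambda+1}\,2^{q/2}.$$
This bounds $q$ in terms of $\Delta$, and $\operatorname{dist}(x,\mathcal S)\le s+2q$. ∎

Fix a node $o$, and call $h(x)=\operatorname{dist}(o,x)$ the *height* of $x$. Put $T=2\delta+2$. The *shell* $\Sigma_t$ is the subgraph induced on the nodes with $|h(x)-t|\le T$.

**Lemma 8.** *Put $C_2=2T+3C_1+7$. Let $\Gamma$ be a closed walk in $\Sigma_t$, and let $z$ be a local cut on the subgraph induced on the nodes within $C_2$ of $\Gamma$. Then $\Gamma$ crosses $z$ an even number of times.*

*Proof.* Let $F=\{x:h(x)\le t+T\}^*$. Let $\mathcal S$ be the union of all geodesics from $o$ that stay farther than $C_1+3$ from $\Gamma$, and put $Z=\mathcal S^*$. By Lemma 7, $Z$ is farther than three from $\Gamma$, and $F$ has heights at most $t+T+C_1$.

If $x\in F\setminus Z$, then $[o,x]$ passes within $C_1+3$ of $\Gamma$. It does so at height at least $t-T-C_1-3$. Thus $x$ is within $C_2-1$ of $\Gamma$. All cycles of $\mathcal G[F]-Z$ therefore lie within $C_2$ of $\Gamma$, and Lemma 4 applies. ∎

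We can now prove the bottleneck property, which Manning [17] showed to characterize spaces quasi-isometric to trees.

**Theorem 2.** *For every $\Delta$ there is a $\beta$ with the following property. Let $\mathcal G$ be a finite connected stall-free Tanner graph with variable degrees three or four and all degrees at most $\Delta$. If $o$ lies on a geodesic from $a$ to $b$, then every path from $a$ to $b$ passes within $\beta$ of $o$.*

*Proof.* We first fix constants. Put
$$\mu=C_2+T,\qquad N=2(2C_2+1)(2T\Delta^\mu+1).$$
For a set $X$ of at most $N$ nodes, let $Z(X)$ be the closure of the checks within $2C_2+65$ of $X$. By Lemma 5, $Z(X)$ lies within some $C_3$ of $X$. Choose an integer
$$t_0>2(2T+2C_3+7)\,\Delta^{C_3+4}\,(2C_2+1),$$
and set $I=\lceil(t_0+T+1)\log_2\Delta\rceil$ and $\beta=t_0+I\mu+T+C_3+3$.

Suppose a path from $a$ to $b$ stays at height greater than $\beta$. Together with the geodesic it forms a closed walk $\Gamma$. Let $a_t,b_t$ be the two nodes of height $t$ on the geodesic. We will find two paths in one shell that contradict Lemma 8.

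*Step 1: paths in shells.* We claim that if $1\le t<\beta$ and $Z$ is closed and farther than three from $\Gamma$, then $a_t$ and $b_t$ are connected in $\Sigma_t-Z$.

Let $z$ consist of the edges between heights $t$ and $t+1$ in the component of $a_t$ in $\Sigma_t-Z$. A short cycle of $\mathcal G-Z$ meeting $z$ lies entirely in that component, so $z$ is a local cut on $\mathcal G-Z$. The only edges of $\Gamma$ between these heights are $a_ta_{t+1}$ and $b_tb_{t+1}$. The first is in $z$, so by Lemma 4 the second is too. This proves the claim.

*Step 2: an efficient path.* Let $\ell_t$ be the distance from $a_t$ to $b_t$ inside $\Sigma_t$. By Step 1 with $Z=\emptyset$, we have $1\le\ell_t\le\Delta^{t+T+1}$. So for some $t=t_0+i\mu$ with $0\le i<I$,
$$\ell_{t+\mu}\le2\Delta^\mu\ell_t,$$
since otherwise $\ell_{t_0+I\mu}>2^I\Delta^{I\mu}$. Put $r=t+\mu$, and let $\gamma$ be a shortest path from $a_r$ to $b_r$ in $\Sigma_r$.

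Let $\Omega$ be the subgraph induced on heights at least $t$. It contains every node within $C_2$ of $\Sigma_r$. Let $\varphi$ denote distance from $a_r$ inside $\Omega$, and put $D=\varphi(b_r)\ge2r$. Project a shortest path from $a_r$ to $b_r$ in $\Omega$ to height $t$ along geodesics to $o$, sending its ends to $a_t$ and $b_t$. By Lemma 6, consecutive images are within $T$ of each other, so geodesics between them lie in $\Sigma_t$. Hence $\ell_t\le TD$, and $\gamma$ has at most $(2T\Delta^\mu+1)D$ nodes.

*Step 3: a second path.* For $0\le j<D$, put
$$X_j=\{x\in\gamma:|\varphi(x)-j|\le C_2\}.$$
Each node belongs to at most $2C_2+1$ of these sets. So at least $D/2\ge t_0$ indices satisfy $|X_j|\le N$.

A node of $\Sigma_r$ within $C_3+3$ of $\Gamma$ is that close to a node of the geodesic whose height differs from $r$ by at most $T+C_3+3$. There are at most $2(2T+2C_3+7)\Delta^{C_3+4}$ such nodes of $\Sigma_r$. By the choice of $t_0$, some $X_j$ has at most $N$ nodes and is farther than $C_3+3$ from $\Gamma$. Step 1, applied to $Z(X_j)$, gives a path $\gamma'$ from $a_r$ to $b_r$ in $\Sigma_r$ that stays farther than $2C_2+64$ from $X_j$.

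*Step 4: the contradiction.* Consider the cut of $\Omega$ formed by the edges from $\varphi=j$ to $\varphi=j+1$. Let $z$ consist of those edges whose first end is within $C_2$ of $\gamma$. Each such end is within $C_2$ of $X_j$. Thus $\gamma'$ avoids $z$, whereas $\gamma$ crosses it an odd number of times.

Take a short cycle within $C_2$ of $\gamma\cup\gamma'$ that meets $z$. It lies within $C_2+64$ of $X_j$, hence farther than $C_2$ from $\gamma'$, hence within $C_2$ of $\gamma$. On this cycle $z$ agrees with the whole cut. So $z$ is a local cut as in Lemma 8, and the closed walk formed by $\gamma$ and $\gamma'$ contradicts that lemma. ∎

## V. Beyond Particular Constructions

### A. From balls to the whole graph

In this subsection $\mathcal G$ has variable degrees three or four and all degrees at most $\Delta$. It need not be stall-free or connected.

**Lemma 9.** *For every $R$ there is an $M=M(\Delta,R)$ such that, if $\mathcal G$ has no stalled set of size at most $M$, then every ball of radius $R$ lies in a stall-free subgraph $\mathcal G[F]$ with $F$ closed.*

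*Proof.* Put $m=\Delta^{R+2}$ and $M=\Delta2^m$. No set of fewer than $M$ variables has a syndrome of size one or two. Indeed, a single check has no flip, and a flip for a pair leaves a single check.

Let $X$ be the set of checks within $R+1$ of the center, so $|X|\le m$. Build $F=\operatorname{cl}(X)$ one check at a time. For each check $c$ present, some $X_c\subseteq X$ makes $\{c\}+X_c$ the syndrome of a subset of the variables used so far. If we reached $2^m+1$ checks, two would have the same $X_c$. This would give a syndrome of size two from fewer than $M$ variables.

Hence $|F|\le2^m$ and $|V_F|\le M$. Every nonempty syndrome of $\mathcal G[F]$ therefore has a flip in $\mathcal G$. That flip belongs to $V_F$ because $F$ is closed. ∎

Let $\mathcal K$ be the *Rips complex* whose simplices are the sets of nodes of diameter at most $4\delta$. Its dimension is bounded in terms of $\Delta$. We write $\partial$ and $\partial^*$ for boundary and coboundary. The next proof uses Rips's contractibility argument [18, Ch. III.Γ] and a local version of the descent used to compute cohomological dimension [19, Ch. VIII].

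**Lemma 10.** *There are $s$ and $R_0$, depending only on $\Delta$, such that the following hold whenever the conclusion of Lemma 9 holds for some $R\ge R_0$.*

*(a) Every ball of radius at most $R/2$ spans a contractible subcomplex of $\mathcal K$.*

*(b) For each edge $e$ of $\mathcal K$ there is a $1$-cocycle $z_e$, supported within $s$ of $e$, such that $\sum_{e\ni x}z_e=\partial^*1_x$ for every node $x$.*

*Proof.* Here "bounded" means bounded in terms of $\Delta$ alone. Fix a node $o$. Let $\mathcal G'$ be the component of $o$ in the subgraph given by Lemma 9, and let $\mathcal K'$ be its Rips complex. The metrics of $\mathcal G$ and $\mathcal G'$ agree on the ball of radius $R/2$ about $o$, and so do the complexes.

*Step 1: balls are contractible.* Take any ball of $\mathcal G'$, with center $p$, and remove its nodes in order of decreasing distance from $p$. If the next node $x$ has $\operatorname{dist}(p,x)>2\delta$, choose $x'\in[p,x]$ at distance $2\delta$ from $x$. Let $y$ be a remaining node within $4\delta$ of $x$. By Lemma 6, $x'$ is within $\delta$ of a node on $[x,y]$ or $[p,y]$. In either case that node is within $3\delta$ of $y$, so $\operatorname{dist}(x',y)\le4\delta$. The link of $x$ is thus a cone, and removing $x$ preserves the homotopy type. The process ends at a simplex. This proves (a).

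*Step 2: a tree.* Measure heights in $\mathcal G'$ from $o$. Call two nodes of height $t$ equivalent if a path at heights at least $t$ joins them. The lower neighbors of a class lie in a single class, its parent. So the classes form a tree.

Let $x,y$ be equivalent nodes of height $t$, and let $m$ be a middle node of $[x,y]$. By Theorem 2, $m$ has height at least $t-\beta$ and is within $\beta$ of $[x,o]\cup[o,y]$. It is therefore within $3\beta$ of $x$ or $y$. So classes have diameter at most $6\beta+1$.

Map the chains of $\mathcal K'$ to those of the tree, sending nodes to classes, edges to tree paths, and higher simplices to zero. Map back using a representative of each class and geodesics between representatives of adjacent classes. The composite $\tau$ is a chain map that moves supports a bounded distance and vanishes in degrees at least two.

Construct $P$ with $\partial P+P\partial=1+\tau$ by induction on degree. For a simplex $\alpha$, the reduced cycle $\alpha+\tau\alpha+P\partial\alpha$ lies in a bounded ball, and Step 1 provides a filling $P\alpha$ in that ball. The dimension is bounded, so $P$ moves supports a bounded distance.

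Every cocycle $z$ of $\mathcal K'$ of degree at least two now equals $\partial^*(z\circ P)$. Since $o$ was arbitrary, every cocycle of $\mathcal K$ of degree at least two supported in a ball of radius $r$ is the coboundary of a cochain supported in the concentric ball of radius $r+C$. Here $C$ is bounded, and we require $r+C+4\delta\le R/2$.

*Step 3: descent.* We construct linear maps $D_n$ from $n$-cochains to $(n-1)$-cochains of $\mathcal K$, for $n\ge2$, which move supports a bounded distance and satisfy
$$\partial^*D_n+D_{n+1}\partial^*=1.$$
Above the dimension of $\mathcal K$, take $D_n=0$. Given $D_{n+1}$ and an $n$-simplex $\alpha$, the identity in degree $n+1$ shows that
$$1_\alpha+D_{n+1}\partial^*1_\alpha$$
is a cocycle. It is supported within a bounded distance of $\alpha$. For $n\ge2$, let $D_n1_\alpha$ be the cochain supplied by Step 2. There are boundedly many degrees, so a bounded $R_0$ suffices.

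For $n=1$, the same expression defines the cocycle $z_e=1_e+D_2\partial^*1_e$. Finally, $\sum_{e\ni x}1_e=\partial^*1_x$ and $\partial^*\partial^*=0$, which gives (b). ∎

**Proposition 2.** *For every $\Delta$ and $w$ there is a $K_0\ge2$ with the following property. Suppose $\mathcal G$ has no stalled set of size at most $K_0$. Let $L$ be a codeword such that, for every $B\subseteq V$ with $|B|\le K_0$, some codeword of weight at most $w|B|$ agrees with $L$ on $B$. Then $L$ is a sum of codewords of weight at most $K_0$.*

*Proof.* Put $b=2\Delta^{s+1}$ and $R=\max(R_0,2wb)$. Choose $K_0$ to be at least $b$, $M(\Delta,R)$ and $1+wb\Delta^{4\delta+1}$. For a $1$-cochain $z$ and a codeword $S$, define
$$\Phi(z,S)=\sum_{v\in S}\sum_{c\in\mathcal N(v)}z(vc)\,\{c\}.$$
Suppose $z(vc)=f(v)+f(c)$ on all Tanner graph edges at $S$. The terms $f(c)$ cancel because $S$ is a codeword, leaving
$$\Phi(z,S)=\sigma(\{v\in S:f(v)=1\}).\tag{4}$$

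The support of $z_e$ meets at most $b$ variables. Choose a codeword $S_e$ of weight at most $wb$ that agrees with $L$ on them. Then $\Phi(z_e,L)=\Phi(z_e,S_e)$. Every cycle in the Tanner subgraph of $S_e$ lies in a ball of radius $wb$, so it is a boundary in $\mathcal K$ by Lemma 10(a). The cocycle $z_e$ thus sums to zero on these cycles, and (4) applies. We obtain
$$\Phi(z_e,L)=\sigma(U_e)\quad\text{for some }U_e\subseteq S_e.$$

By Lemma 10(b) and (4), every node $x$ satisfies
$$\sum_{e\ni x}\sigma(U_e)=\Phi(\partial^*1_x,L)=\sigma(L\cap\{x\}).$$
So $L_x=(L\cap\{x\})+\sum_{e\ni x}U_e$ is a codeword of weight at most $K_0$. Each edge has two ends, and hence $\sum_xL_x=L$. ∎

Proposition 2 also holds when variables of degree zero are allowed. They are codewords of weight one and can be removed first.

### B. Column weight at most four

**Theorem 3.** *For every $w$ there is a $K=K(w)$ with the following property. Suppose a CSS code has at least one logical qubit, all rows of $H_{\sf X}$ and $H_{\sf Z}$ have weight at most $w$, all columns of $H_{\sf Z}$ have weight at most four, and $d>K$. Then the Tanner graph of $H_{\sf Z}$ has a stalled set of size at most $K$.*

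*Proof.* Take $K_0$ from Proposition 2 with $\Delta=\max(4,w(w+1))$, and put $K=13K_0$. Suppose there is no stalled set of size at most $K$. We first eliminate degrees one and two.

Call a check *trivial* if it is adjacent to a variable of degree one. Call two checks *twins* if they are precisely the nontrivial neighbors of some variable. If $|A|\le K$ and $\sigma(A)$ is a single check, its flip has degree one, so the check is trivial. If $|A|<K$ and $\sigma(A)$ consists of two nontrivial checks, they are twins. Indeed, a flip is adjacent to both and to at most one further check, which is trivial by the previous case.

Conversely, two twins form the syndrome of at most three variables. So being equal or twins is an equivalence relation on nontrivial checks. Its classes have at most $w+1$ members. Choose a representative of each class.

Define a linear map $\pi$ on sets of checks by sending trivial checks to $\emptyset$ and other checks to their representatives. For each $c$, choose a set $A_c$ of at most three variables with $\sigma(A_c)=\{c\}+\pi\{c\}$. Let $\mathcal G'$ have the same variables, the representatives as checks, and syndrome map $\sigma'=\pi\sigma$. Its degrees are at most $\Delta$. The linear map
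$$\psi(A)=A+\sum_{c\in\sigma(A)}A_c$$
satisfies $\sigma\psi=\sigma'$ and $|\psi(A)|\le13|A|$, and it fixes every codeword of $\mathcal G$.

Each $\sigma'(\{v\})$ is the syndrome in $\mathcal G$ of at most $13$ variables, and it consists of representatives. Its size is therefore $0$, $3$ or $4$. Moreover, $\mathcal G'$ has no stalled set of size at most $K_0$. If $|A|\le K_0$ and $\sigma'(A)\ne\emptyset$, then $\sigma'(A)=\sigma(\psi A)$ has a flip $v$ in $\mathcal G$. Since $\pi$ fixes $\sigma'(A)$ and never increases weight, $v$ is also a flip in $\mathcal G'$.

Let $L$ be any codeword of $\mathcal G$. Codewords of $\mathcal G$ are codewords of $\mathcal G'$, so Lemma 1 supplies the hypothesis of Proposition 2 for $L$ in $\mathcal G'$. Write $L=\sum L_i$, with each $L_i$ a codeword of $\mathcal G'$ of weight at most $K_0$. Then $L=\sum\psi(L_i)$ is a sum of codewords of $\mathcal G$ of weight at most $K<d$. All of these are stabilizers. Thus every codeword is a stabilizer, and the code has no logical qubit, a contradiction. ∎

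**Corollary 2.** *If in addition every column of $H_{\sf Z}$ has weight exactly three, then the code has an $(a,b)$ fully absorbing set with $a\le K$ and $b\ge1$. Gallager-B fails on it for any number of iterations.*

*Proof.* Combine Theorem 3 with Proposition 1. ∎

**Remark 2.** For such a code of length $n$, under independent $\sf X$-errors of probability $p$, Gallager-B fails with probability at least $p^K(1-p)^n$. The slope of the error floor is therefore at most $K$, however large $d$ is.

### C. Column weight five

A flip of degree five can remove three odd checks and create two, so the proof of Lemma 3 breaks down. The conclusion of Theorem 3 fails as well. We modify the four-dimensional hyperbolic codes of Guth and Lubotzky [20]. Hastings [21] decoded these codes by shortening syndrome loops inside bounded balls, and we arrange that a single flip does the shortening.

**Theorem 4.** *There is a family of CSS codes with bounded row and column weights in both matrices, rate bounded away from zero, and distance tending to infinity, such that $H_{\sf Z}$ has column weight at most five and the minimum size of a stalled set in its Tanner graph tends to infinity.*

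*Proof.* Let $G$ be the fundamental group of a closed hyperbolic $4$-manifold $\mathcal M$. It is torsion-free, residually finite and word-hyperbolic. We use two standard facts about a word metric on a hyperbolic group [18, Chs. III.H and III.Γ]. First, for some $\eta>0$, all $x,y,u,v\in G$ satisfy
$$\operatorname{dist}(x,y)+\operatorname{dist}(u,v)\le\max\{\operatorname{dist}(x,u)+\operatorname{dist}(y,v),\ \operatorname{dist}(x,v)+\operatorname{dist}(y,u)\}+\eta.\tag{5}$$
Second, for large $\rho$, the complex of subsets of $G$ of diameter at most $\rho$ is contractible. Fix such an integer $\rho\ge3\eta$.

For every cycle of length four or five in the $1$-skeleton of this complex, attach a $2$-cell along the cycle, together with a $3$-cell that deforms it into the original complex. Do this equivariantly. The resulting complex $\mathcal P$ is contractible, and $G$ acts freely on it with finitely many orbits of cells. So $\mathcal P$ is properly homotopy equivalent to hyperbolic $4$-space. In particular, $H_2(\mathcal P)=0$ and $H^2_c(\mathcal P)=0$.

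Choose nested normal subgroups $G_i$ of finite index with trivial intersection. In $\mathcal P/G_i$, place qubits on $2$-cells, $\sf Z$-checks on edges and $\sf X$-generators on $3$-cells. All weights are bounded, and $H_{\sf Z}$ has column weight at most five. The length is proportional to $[G:G_i]$. The number of logical qubits is
$$\dim H_2(\mathcal P/G_i)\ge[G:G_i]\,\chi(\mathcal M)-2,$$
and $\chi(\mathcal M)>0$ by Gauss–Bonnet. So the rate is bounded away from zero for large $i$.

Balls of any fixed radius lift to $\mathcal P$ for large $i$. A lightest nontrivial cycle or cocycle has connected support in the corresponding Tanner graph. If its weight stayed bounded, it would lift to a finite cycle or cocycle of $\mathcal P$. The lift is the boundary or coboundary of a finitely supported element, and summing over fibers makes the original trivial. Hence the distance tends to infinity.

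A stalled set has a connected component that is stalled, and a component of bounded size also lifts. Its syndrome is a nonempty even subgraph, so it contains a simple cycle $x_0x_1\cdots x_{m-1}$. It remains to find a $2$-cell with more than half of its edges on this cycle. If $m\le5$, the cycle itself bounds one. Suppose $m\ge6$.

We claim that $\operatorname{dist}(x_j,x_{j+3})\le2\rho$ for some $j$, with indices modulo $m$. Suppose not. Let $h$ be distance from the identity, and number the cycle so that $h(x_0)$ is maximal. Apply (5) to the pairs $(x_{-1},x_2)$ and $(x_0,1)$. The term $\operatorname{dist}(x_{-1},x_0)+h(x_2)$ is too small to satisfy it, so
$$2\rho+h(x_0)<\operatorname{dist}(x_0,x_2)+h(x_{-1})+\eta.$$
Hence $\operatorname{dist}(x_0,x_2)>2\rho-\eta$ and $h(x_{-1})>h(x_0)-\eta$. By symmetry, $h(x_1)>h(x_0)-\eta$. Applying (5) to $(x_0,x_2)$ and $(x_1,1)$ now gives $\operatorname{dist}(x_0,x_2)<\rho+2\eta$. This contradicts $\rho\ge3\eta$.

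So a path of one or two edges joins $x_j$ to $x_{j+3}$. If it passes through $x_{j+1}$ or $x_{j+2}$, we get a triangle with two edges on the cycle. Otherwise we get a quadrilateral or pentagon with three edges on the cycle. In each case the corresponding qubit is a flip. ∎

**Remark 3.** Serial bit flipping corrects a growing number of $\sf X$-errors on these codes. An error of weight $t$ causes at most $5t$ flips, so the residual error has weight at most $6t$. For fixed $t$ and large $i$, it is neither stalled nor a nontrivial logical operator.

## VI. Concluding Observations

In CSS codes of column weight three, bounded generator weight and large distance, fully absorbing sets of bounded size are forced. Code design can change them, but it cannot make the smallest one grow with the distance. For stalled sets, the same conclusion holds up to column weight four and fails at five.

Our constant $K(w)$ is effective but far too large for practical use. Theorem 1 gives a small bound at column weight three, except when the generators are sums of codewords of weight at most six. The correct constant in that case remains open. Theorem 4 treats one error type and uses mixed column weights. We do not know whether both matrices can have column weight five without small stalled sets. Finally, our results concern hard-decision decoders, and we have not determined when the forced sets also defeat belief propagation.
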